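# Smoothness-Adaptive Personalized Pricing under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized pricing requires a seller to learn how the best price depends on customer features while paying for every experiment. For fully nonparametric revenue that falls off quadratically around the best price, the known minimax results use at most first-order smoothness in the features. This paper determines the minimax regret at every order of smoothness. With $d$ features, $m$ products, and a marginal revenue that is $\alpha$-smooth in the features and $\nu$-smooth in the prices, $\nu\ge1$, it is
$$\tilde\Theta\Big(T^{\frac{2+\kappa}{4+\kappa}}\Big),\qquad \kappa=\frac{d-r}{\alpha}+\frac{r}{\min\{\alpha,\nu\}},\qquad r=\min\{d,m\}.$$
Neither concavity nor a feature distribution is assumed. The algorithm applies layered data partitioning to differences of revenue. We further show that, for any feature sequence fixed in advance, one policy attains all these rates without knowing the smoothness, the Hölder constant or the growth constant, and without a self-similarity condition.

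## 1 Introduction

Online retailers, lenders and travel platforms observe features of a customer before they quote a price. When no parametric form for demand is trusted, the dependence of the best price on these features has to be learned from sales. The cost of learning depends on the smoothness of the revenue function and on its shape near the best price. A standard shape condition is quadratic growth: missing the best price by $u$ loses revenue of order at least $u^2$.

Under a condition of this kind, Chen and Gallego [5] obtained the rate $T^{(2+d)/(4+d)}$ with a policy that treats all customers in a bin alike. Such a policy gains nothing from higher derivatives. Fan et al. [7] exploit higher derivatives when the features act through a scalar index. To our knowledge, two questions have remained open in the general model. What is the minimax regret at higher orders of smoothness? Can it be attained when the order is unknown?

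We answer both, starting from an idea of Gong and Zhang [8]. They fit local polynomials on separate layers of data. A layer accepts a sample only while its confidence width is large, so it holds few samples and amplifies the approximation error very little. That error can then be left out of the confidence bounds, and the Hölder constant need not be known.

Applied to revenue itself, this method needs an approximation error of $\varepsilon$ to reach a regret of $\varepsilon$ per round. We apply it to the revenue *difference* between two prices. The approximation error is then proportional to the distance between the prices. By quadratic growth, the prices that reach a layer of accuracy $\varepsilon$ are about $\sqrt\varepsilon$ apart. It is therefore enough to approximate the marginal revenue within $\sqrt\varepsilon$, which permits larger bins.

The paper makes three contributions.

- **Regret upper bound:** We give an algorithm with regret $\tilde{\mathcal O}(T^{(2+\kappa)/(4+\kappa)})$ (Theorem 3.1). It does not use the Hölder or growth constants. The revenue may be multimodal, price limits may bind, and an adaptive adversary may choose the features.
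- **Matching lower bound:** The exponent is optimal for all $\alpha,\nu,d,m$, even for strongly concave revenue and binary purchases (Theorem 3.2).
- **Adaptivity:** For features fixed in advance or drawn i.i.d., a policy that knows only $T,d,m$ attains the same rate on every class (Theorem 4.1).

### 1.1 Related work

**Nonparametric dynamic pricing.** Without features or shape conditions, the minimax regret for $\beta$-Hölder demand is $\tilde\Theta(T^{(\beta+1)/(2\beta+1)})$ [17]. Gong and Zhang [8] attain it without the Hölder constant and allow an additive linear feature effect. They discuss quadratic growth only in the absence of features. Gong et al. [9] use layers in a semiparametric model with multimodal revenue.

**Contextual dynamic pricing.** The closest works are [5], [2] and [7]. Akhavan et al. [2] find the rate $T^{(a+d)/(2a+d)}$ for smooth, strongly convex losses that are $a$-Hölder in the context, with $a\le1$. Fan et al. [7] observe that the best price is a $(\beta-1)$-smooth function of their scalar index. They learn it by local polynomials and bandit convex optimization, and obtain the exponent $(2\beta-1)/(4\beta-3)$. The principle that one lost derivative is offset by a squared loss is thus already present in their work.

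**Contextual bandits.** Layered data goes back to Auer [3] and Chu et al. [6]. Takemura et al. [16] showed that it tolerates unknown misspecification, and Saha [14] used layers of pairs for dueling bandits. Randomizing between actions to cancel a common baseline comes from [10, 12].

**Adaptation to smoothness.** Adaptation is impossible in several bandit and pricing models [11, 13, 19], and self-similarity is the usual remedy [8, 11, 19]. Our audits follow the random replays of non-stationary bandits [4, 18]. Suk [15] showed that such replays adapt to smoothness in time.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the maximum norm. The largest power of two not exceeding $u$ is $\lfloor u\rfloor_2$. Put $J=\lceil\log_2T\rceil$ and $\mathcal Q=\{1,2^{-1},\dots,2^{-J}\}$. With $L$ and $c$ as in the next section, $\tilde{\mathcal O}$ hides a factor $C(L\ln T/c)^{C'}$. Here $C$ depends only on $d,m,\alpha,\nu$, and $C'$ only on $d,m$.

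## 2 Basic Setting

In each round $t\in[T]$, the seller observes a context $x_t\in[0,1]^d$ and posts a price vector $p_t\in[0,1]^m$. The seller then receives a revenue $y_t\in[0,1]$. Given the past, the law of $y_t$ depends only on $(x_t,p_t)$, and its mean is $f(x_t,p_t)$ for an unknown $f$. Let $p^*(x)$ maximize $f(x,\cdot)$. The gap of a price and the regret are
$$\Delta(x,p)=f(x,p^*(x))-f(x,p),\qquad Reg(T)=\sum_{t=1}^T\Delta(x_t,p_t).$$

For $a>0$, put $l=\lceil a\rceil-1$. The class $\mathcal H(a,L)$ consists of the functions $u$ on $[0,1]$ with $|u^{(j)}|\le L$ for $0\le j\le l$ and $|u^{(l)}(t)-u^{(l)}(t')|\le L|t-t'|^{a-l}$.

**Assumption 2.1 (Smoothness).** There are $\alpha>0$, $\nu\ge1$ and $L\ge1$ such that each marginal revenue $g_i=\partial f/\partial p_i$ exists and satisfies the following. As a function of any one context coordinate it lies in $\mathcal H(\alpha,L)$. As a function of any one price coordinate it lies in $\mathcal H(\nu,L)$.

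**Assumption 2.2 (Quadratic growth).** There is $c\in(0,1]$ such that $\Delta(x,p)\ge c\|p-p^*(x)\|^2$ for all $x$ and $p$.

A revenue function that is jointly $\beta$-Hölder, with $\beta\ge2$, satisfies Assumption 2.1 with $\alpha=\nu=\beta-1$. Assumption 2.2 allows other local maxima, and $p^*(x)$ may lie on the boundary. Throughout, $r$ and $\kappa$ are as in the abstract, and
$$R_*=T^{\frac{2+\kappa}{4+\kappa}}.$$

## 3 Layered Pairwise Pricing

This section treats known $\alpha$ and $\nu$, with $L$ and $c$ unknown.

### 3.1 Algorithm design

**Duels.** For a triple $z=(x,p,q)$, let $D(z)=f(x,p)-f(x,q)$. A *duel* at $(x_t,p,q)$ takes one round. The seller draws a fair sign $\sigma$, posts $p$ if $\sigma=1$ and $q$ otherwise, and records $Z=\sigma(2y_t-1)$. This outcome lies in $[-1,1]$ and has mean $D(x_t,p,q)$.

**Local polynomial regression.** For powers of two $b,w\le1$, partition the space $[0,1]^{d+2m}$ of triples into *$(b,w)$-cells*. These are boxes of side $b$ in the context coordinates and side $w$ in the price coordinates.

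Let $k=\lceil\ln T\rceil$. Rescale the cell containing $z$ to the unit cube, and let $\psi(z)$ list the monomials of degree at most $k$ in each rescaled coordinate. Define
$$\phi(z)=(p-q)\otimes\psi(z)\in[-1,1]^n,\qquad n=m(k+1)^{d+2m},\qquad \gamma=\big\lceil5\sqrt{n\ln T}\,\big\rceil .$$

**Lemma 3.1.** *Suppose $k\ge\max\{\alpha,\nu\}$. There is $C_0\ge m$, depending only on $d,m,\alpha,\nu$, such that every $(b,w)$-cell admits a vector $\theta$ with $\|\theta\|_2\le C_0L$ and*
$$|D(z)-\phi(z)^\top\theta|\le\eta\,\|p-q\|\ \text{ on the cell},\qquad\text{where }\eta=C_0L(b^\alpha+w^\nu).$$

In all upper bounds we assume $T\ge\max\{4,e^\alpha,e^\nu,(C_0L)^2\}$. For smaller $T$, the regret is at most $T=\tilde{\mathcal O}(1)$.

**Layered data partitioning.** Each layer $s\ge1$ has a partition into cells and keeps one dataset of duels per cell. Let $\Psi$ be the current dataset of the layer-$s$ cell containing $z$. The estimate and the width at $z$ are
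$$\hat D_s(z)=\phi(z)^\top\Lambda^{-1}\sum_{\tau\in\Psi}\phi(z_\tau)Z_\tau,\qquad W_s(z)=\sqrt{\phi(z)^\top\Lambda^{-1}\phi(z)},$$
where $\Lambda=T^{-2}I+\sum_{\tau\in\Psi}\phi(z_\tau)\phi(z_\tau)^\top$.

All our procedures obey the same *storage rule*. A duel at $z$ may be stored in layer $s$ only if $W_s(z)>2^{-s}$, and this decision is made before the sign is drawn. The next lemma adapts the bias argument of [8, 16] to pairs.

**Lemma 3.2.** *Consider any procedure that obeys the storage rule for at most $T$ rounds.*

*(i) Every dataset of layer $s$ holds at most $\gamma^24^s$ duels.*

*(ii) With probability at least $1-T^{-3}$, the following holds at all times and for all $s,z,\rho$. Suppose that $W_s(z)\le2^{-s}$, and that $z$ and all triples in its layer-$s$ dataset satisfy $\|p-q\|\le\rho$. Then*
$$|\hat D_s(z)-D(z)|\le\gamma\,(2^{-s}+\eta_s\rho),$$
*where $\eta_s$ is the value of $\eta$ for the cells of layer $s$.*

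Algorithm 1 moves through the layers until it meets a pair that it cannot yet compare. Its elimination threshold contains no bias term.

> **Algorithm 1: Layered Pairwise Pricing**
>
> **Input:** horizon $T$, sides $b,w\in\mathcal Q$, depth $S\in[J]$.
>
> For $s\in[S]$, put $v_s=2^{-s/2-(S-s)/(2m)}$ and $w_s=\max\{w,\lfloor v_s\rfloor_2\}$. Layer $s$ uses $(b,w_s)$-cells and starts empty. In round $t$:
>
> 1. Observe $x_t$ and set $\mathcal A_{t,1}=\{0,1/T,\dots,1\}^m$.
> 2. For $s=1,\dots,S$:
>    - (a) If $W_s(x_t,p,q)>2^{-s}$ for some $p,q\in\mathcal A_{t,s}$, duel at one such triple, store it in layer $s$, and end the round.
>    - (b) Otherwise give each $p\in\mathcal A_{t,s}$ the score $\max_{q\in\mathcal A_{t,s}}\hat D_s(x_t,q,p)$. Let $\mathcal A_{t,s+1}$ consist of the prices whose score is within $4\gamma2^{-s}$ of the smallest score.
> 3. If no duel took place, post any price in $\mathcal A_{t,S+1}$.

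### 3.2 Regret analysis

For a resolution $h\in(0,1]$, put $b(h)=\lfloor h^{1/\alpha}\rfloor_2$ and $w(h)=\lfloor h^{1/\nu}\rfloor_2$. Since $\kappa\ge1/\alpha$, both lie in $\mathcal Q$ whenever $h\ge T^{-1/(4+\kappa)}$. We tune Algorithm 1 by
$$h=T^{-1/(4+\kappa)},\qquad b=b(h),\qquad w=w(h),\qquad S=\lceil\log_2h^{-2}\rceil.\tag{1}$$
For a single product this gives $w_s=w$, so all layers share one partition.

The first step is to count the cells near the graph of $p^*$. This count is the source of $\kappa$.

**Lemma 3.3.** *Let $h\in(0,1]$ and $\rho>0$, and let $w'\in[w(h),1]$ be a power of two. The number of $(b(h),w')$-cells containing a triple $(x,p,q)$ with both $p$ and $q$ within $\rho$ of $p^*(x)$ is $\tilde{\mathcal O}\big(h^{-\kappa}(1+\rho/w')^{2m}\big)$.*

The second step is to bound the gaps of surviving prices. The bound involves
$$\lambda=1280\,C_0^2L^2\gamma/c,$$
which appears only in the analysis.

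**Lemma 3.4.** *Use the tuning (1). On the event of Lemma 3.2, for every round $t$ and every $s\le S+1$ for which $\mathcal A_{t,s}$ is formed,*
$$\Delta(x_t,p)\le20\gamma\max\{2^{-s},\lambda^m2^{-S}\}\qquad\text{for all }p\in\mathcal A_{t,s}.$$

Together with the bound on dataset sizes, these lemmas give the upper bound.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 with the tuning (1) satisfies*
$$Reg(T)=\tilde{\mathcal O}\Big(T^{\frac{2+\kappa}{4+\kappa}}\Big)$$
*with probability at least $1-T^{-3}$, and hence in expectation. Each context may depend arbitrarily on the preceding rounds.*

**Lower bound.** The exponent cannot be improved for any choice of the parameters.

**Theorem 3.2.** *Let $L\ge2$ and $c\le1/(4m)$. There is $c_1>0$, depending only on $d,m,\alpha,\nu$, with the following property. For every $T$ and every policy, some instance satisfying Assumptions 2.1 and 2.2 has*
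$$\mathbb E[Reg(T)]\ge c_1T^{\frac{2+\kappa}{4+\kappa}}.$$
*The instance has strongly concave revenue, binary purchases, and demand that decreases in each product's own price. Its contexts are i.i.d., and they are uniform on $[0,1]^d$ if $\alpha\le\nu$. If $\alpha=\nu=\beta-1$, its revenue is jointly $\beta$-Hölder with a norm bounded independently of $T$.*

We now look at two special cases.

**Jointly smooth revenue.** For jointly $\beta$-Hölder revenue with $\beta\ge2$, the minimax regret is
$$\tilde\Theta\Big(T^{\frac{2\beta-2+d}{4\beta-4+d}}\Big).$$
The number of products does not enter the exponent.

**Very smooth feature effects.** If $\alpha\le\nu$, then $\kappa=d/\alpha$, and further smoothness in the price does not help. If $\alpha>\nu$, the best price can cross many price bins within one context bin. Up to $\min\{d,m\}$ feature directions then inherit the roughness of the price. As $\alpha\to\infty$, $\kappa$ decreases only to $\min\{d,m\}/\nu$.

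**Comparison to existing works.** Three known exponents arise as special or limiting values of our formula. The assumptions of those papers are not identical to ours.

| Work | Corresponding parameters | Exponent |
|---|---|---|
| Akhavan et al. [2] | $\alpha=a/2\le1/2$, $\nu=1$ | $\frac{a+d}{2a+d}$ |
| Chen and Gallego [5] | $\alpha=\nu=1$, $m=1$ | $\frac{2+d}{4+d}$ |
| Fan et al. [7] | $\alpha\to\infty$, $\nu=\beta-1$, $m=1$ | $\frac{2\beta-1}{4\beta-3}$ |

Our exponent is strictly below that of [5] whenever $\min\{\alpha,\nu\}>1$. For example, with four features and jointly $4$-Hölder revenue, it is $5/8$ instead of $3/4$.

## 4 Adaptivity of Smoothness Parameters

In this section the contexts are arbitrary but fixed in advance. By conditioning, this covers i.i.d. contexts.

Algorithm 1 has at most $(J+1)^3$ tunings. We try them in turn and abandon a tuning when there is evidence that it loses revenue. The evidence comes from a few randomly selected cells, in which the seller looks for a nearby price that earns more.

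**Auditors.** An auditor is attached to one cell and has a depth $S$. It keeps its own $S$ layers, each consisting of that cell. It is shown triples $z=(x,q,p)$, where $p$ is the price the seller intends to post and $q$ is an alternative. Thus $D(z)$ is the gain from switching. Put
$$M_S=64\gamma^24^S,\qquad H_S=20\gamma^32^S.$$

> **Algorithm 2: Auditor of depth $S$**
>
> On being shown $z$:
>
> 1. For $s=1,\dots,S$: if $W_s(z)>2^{-s}$, duel at $z$, store it in layer $s$, and end the visit; otherwise, if $\hat D_s(z)<-2\gamma2^{-s}$, end the visit without a duel.
> 2. If all layers were passed and $\hat D_S(z)\ge3\gamma2^{-S}$, duel at $z$ without storing it.
>
> Let $\Sigma$ be the sum of all duel outcomes so far. If $\Sigma\ge H_S$, raise an *alarm* and stop. Otherwise, stop permanently if $\Sigma\le-H_S$ or if $M_S$ duels have been held.

An alarm is based on revenue actually earned. It is therefore reliable even when the auditor's polynomial model is wrong.

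**Random audits.** A *type* is a tuple $(S,\rho,b,w)\in[J]\times\mathcal Q^3$. A *unit* consists of a type, a $(b,w)$-cell, and a dyadic subinterval of $[2^J]$.

> **Algorithm 3: Audited run of a policy $\pi$ with budget $B$**
>
> Number the remaining rounds from $1$ and start $\pi$ afresh. Select each unit independently with probability $\min\{1,H_S/B\}$, where $S$ is the depth in its type. Give each selected unit an auditor of depth $S$. In round $t$:
>
> 1. Obtain the price $\bar p_t$ that $\pi$ would post at $x_t$, and then toss a fair coin.
> 2. On heads, post $\bar p_t$ and pass the revenue to $\pi$.
> 3. On tails, delete this round from the history of $\pi$. Draw a type $(S,\rho,b,w)$, a length in $\{1,2,4,\dots,2^J\}$ and an offset $\zeta\in[-2\rho,2\rho]^m$, each uniformly. Let $q_t$ be $\bar p_t+\zeta$ clipped to $[0,1]^m$, and put $z_t=(x_t,q_t,\bar p_t)$. The round *visits* the unit given by the type, the cell of $z_t$, and the dyadic interval of the drawn length that contains $t$.
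> 4. If this unit is selected and has had at least $M_S$ earlier visits, show $z_t$ to its auditor. If no duel results, post $\bar p_t$.
>
> The run ends at the first alarm or at the end of the horizon.

The next proposition shows that an audited run is cheap for every policy, and that a good policy is seldom interrupted.

**Proposition 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $B\ge\sqrt T$.*

*(i) For every policy $\pi$, the expected regret of the audited run is $\tilde{\mathcal O}(B+R_*)$.*

*(ii) If $\pi$ has expected regret at most $R$ on every fixed context sequence of length at most $T$, then an alarm occurs with probability at most $2R/B+2T^{-2}$.*

The adaptive policy works in stages $i=0,1,2,\dots$ with budgets $B_i=2^i\sqrt T$. In stage $i$, it performs one audited run of Algorithm 1 with budget $B_i$ for each $(b,w,S)\in\mathcal Q^2\times[J]$, in a fixed order. Its only inputs are $T,d,m$.

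**Theorem 4.1.** *For all $\alpha,\nu,L,c$, every instance satisfying Assumptions 2.1 and 2.2, and every fixed context sequence, the adaptive policy satisfies*
$$\mathbb E[Reg(T)]=\tilde{\mathcal O}\Big(T^{\frac{2+\kappa}{4+\kappa}}\Big).$$

This does not contradict the impossibility results of [13, 19]. Their hard instances hide a narrow peak among distant prices of almost equal revenue. Assumption 2.2, with a fixed $c$, excludes such instances.

## 5 Discussion

**Binding price limits.** The analysis does not need $p^*$ to be differentiable. For $f(x,p)=1-\frac14(p-2x)^2$, the best price $\min\{1,2x\}$ has a kink. The assumptions nevertheless hold for all $\alpha$ and $\nu$, so the regret is $T^{1/2+o(1)}$.

**Rough revenue levels.** Only the marginal revenue is assumed smooth. The mean revenue may contain an arbitrary price-independent function of the context, because such a term cancels in $D$.

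**Unknown time horizon.** Restarting with horizons $4,8,16,\dots$ removes the input $T$. The bounds form a geometric series, so the rates are unchanged.

## 6 Conclusion

Under quadratic growth, the minimax regret of nonparametric personalized pricing is $\tilde\Theta(T^{(2+\kappa)/(4+\kappa)})$, and ignorance of the smoothness costs only logarithmic factors.

The results concern the exponent of $T$, and no experiments are reported. The logarithmic factors are large, the dependence on $L/c$ is not optimized, and the running time is polynomial in $T$ only for fixed $d$ and $m$. We do not know whether Theorem 4.1 extends to contexts that react to past prices.

## Appendix A: Proofs

### A.1 Proofs of the upper bound

**Proof of Lemma 3.1.** The $g_i$ are continuous by Assumption 2.1, so
$$D(z)=\sum_{i=1}^m(p_i-q_i)\int_0^1G_{i,u}(z)\,du,\qquad G_{i,u}(z)=g_i\big(x,up+(1-u)q\big).\tag{2}$$

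Let $k_0=\lceil\max\{\alpha,\nu\}\rceil-1\le k$. Let $I_j$ be Lagrange interpolation in the $j$th coordinate of $z$, at $k_0+1$ fixed nodes of the rescaled cell. It reproduces polynomials of degree $k_0$. Its operator norm $\ell$ for the supremum norm depends only on $k_0$.

Fix $G=G_{i,u}$. By Taylor's theorem, along any line of the cell in direction $j$, the function $G$ is within $L(b^\alpha+w^\nu)$ of a polynomial of degree $k_0$. Hence $|G-I_jG|\le(1+\ell)L(b^\alpha+w^\nu)$ on the cell. The identity
$$G-I_1\cdots I_{d+2m}G=\sum_jI_1\cdots I_{j-1}(G-I_jG)$$
shows that the tensor interpolant has error at most $CL(b^\alpha+w^\nu)$.

The coefficients of this interpolant are fixed linear combinations of values of $G$, and these values are bounded by $L$. The coefficient vector therefore has Euclidean norm at most $CL$. In both bounds, $C$ depends only on $d,m,k_0$. Integrate the interpolants over $u$, substitute them into (2), and give the unused monomials coefficient zero. ∎

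**Proof of Lemma 3.2.** The trace of $T^2\Lambda$ is at most $n(1+T^3)$, so $\ln\det(T^2\Lambda)\le4n\ln T$. Each duel stored in layer $s$ increases this logarithm by at least $\ln(1+4^{-s})\ge4^{-s}/2$. Thus
$$|\Psi|\le8n\,4^s\ln T,\tag{3}$$
which gives (i).

For (ii), write $Z_\tau=\phi_\tau^\top\theta+e_\tau+\xi_\tau$. Here $\phi_\tau=\phi(z_\tau)$, the vector $\theta$ comes from Lemma 3.1, and $\xi_\tau=Z_\tau-D(z_\tau)$. The noise $\xi_\tau$ is conditionally $1$-sub-Gaussian, because $Z_\tau\in[-1,1]$.

At most $T$ datasets ever receive a duel. Number them in order of first use. Membership in the $j$th dataset is decided before the noise is drawn, so Lemma B.1 applies to it with $\delta=T^{-4}$. With probability at least $1-T^{-3}$, every dataset at every time then satisfies
$$\Big\|\sum_{\tau\in\Psi}\phi_\tau\xi_\tau\Big\|_{\Lambda^{-1}}\le\sqrt{12n\ln T}.$$

Let $\phi=\phi(z)$. We have
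$$\hat D_s(z)-\phi^\top\theta=\phi^\top\Lambda^{-1}\sum_\tau\phi_\tau\xi_\tau-T^{-2}\phi^\top\Lambda^{-1}\theta+\sum_\tau(\phi^\top\Lambda^{-1}\phi_\tau)e_\tau.$$
In absolute value, the first term is at most $2^{-s}\sqrt{12n\ln T}$, and the second is at most $2^{-s}\|\theta\|_2/T\le2^{-s}$. In the third, $|e_\tau|\le\eta_s\rho$. The Cauchy–Schwarz inequality and (3) give
$$\sum_\tau|\phi^\top\Lambda^{-1}\phi_\tau|\le\sqrt{|\Psi|}\;W_s(z)\le\sqrt{8n\ln T}.$$
Finally, $|\phi^\top\theta-D(z)|\le\eta_s\rho$. The claim follows because $\sqrt{12n\ln T}+1\le\gamma$. ∎

**Proof of Lemma 3.3.** Let $p=p^*(x)$ and $p'=p^*(x')$. Apply Assumption 2.2 at both contexts, and then use (2):
$$2c\|p-p'\|^2\le D(x,p,p')-D(x',p,p')\le dmL\,\|p-p'\|\,\|x-x'\|^{\min\{1,\alpha\}}.$$
So $\|p^*(x)-p^*(x')\|\le K\|x-x'\|^{\min\{1,\alpha\}}$ with $K=dmL/c$.

Write $b=b(h)$ and $w=w(h)$. We first count the pairs of a context cube of side $b$ and a price cube of side $w$ whose product meets the graph of $p^*$.

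Suppose $\alpha\le\nu$. The image of a context cube has diameter at most $Kh^{\min\{1/\alpha,1\}}\le Kh^{1/\nu}\le2Kw$. The count is therefore at most $(2K+2)^mb^{-d}$.

Suppose $\alpha>\nu$. Then $p^*$ is $K$-Lipschitz and $w\le b$. The image of a context cube has diameter at most $Kb$, so it meets at most $(K+2)^m(b/w)^m$ price cubes. Splitting the context cube into cubes of side $w$ shows that it also meets at most $(K+2)^m(b/w)^d$. The count is therefore at most $(K+2)^mb^{-(d-r)}w^{-r}$.

In both cases the count is at most $2^d(2K+2)^mh^{-\kappa}$. It does not increase when $w$ is replaced by the coarser side $w'$. Given the price cube of $p^*(x)$, there are at most $(3+2\rho/w')^m$ possible cubes for each of $p$ and $q$. ∎

**Proof of Lemma 3.4.** Put $\varepsilon=2^{-S}$, so that $\varepsilon\le h^2<2\varepsilon$. We have $v_s\ge\sqrt\varepsilon$, $b^\alpha\le h$ and $w_s^\nu\le h+v_s$. Hence $\eta_s\le4C_0Lv_s$. With $\rho_s=2\sqrt{20\gamma2^{-s}/c}$, this gives
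$$(\eta_s\rho_s)^2\le\lambda\,4^{-s}\,2^{-(S-s)/m}.$$
Let $s^*$ be the number of layers with $2^{-s}\ge\lambda^m\varepsilon$. Then $s^*<S$, and $\eta_s\rho_s\le2^{-s}$ for all $s\le s^*$.

Let $p_t^\circ$ be a best grid price for $x_t$. Since $T\ge(mL)^2$, its gap is at most $mL/T\le T^{-1/2}\le2\varepsilon$. We prove the following statement for all rounds at once, by induction on $s\le s^*+1$:

> Whenever $\mathcal A_{t,s}$ is formed, it contains $p_t^\circ$, and all its prices have gap at most $20\gamma2^{-s}$.

The statement is clear for $s=1$. Suppose it holds for some $s\le s^*$. By quadratic growth, every set $\mathcal A_{t,s}$ has diameter at most $\rho_s$. Every pair stored or examined in layer $s$ comes from such a set. By Lemma 3.2, all estimates used in step (b) have error at most $e=2\gamma2^{-s}$.

The score of $p$ is thus within $e$ of $f(x_t,p_t^\circ)-f(x_t,p)\ge0$. In particular, $p_t^\circ$ has score at most $e$, and the smallest score lies in $[-e,e]$. The threshold in step (b) is $2e$, so $p_t^\circ$ survives. Any survivor has score at most $3e$. Its gap is therefore at most $4e+2\varepsilon\le10\gamma2^{-s}$, which completes the induction.

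For $s>s^*+1$, use $\mathcal A_{t,s}\subseteq\mathcal A_{t,s^*+1}$ and $2^{-s^*-1}<\lambda^m\varepsilon$. ∎

**Proof of Theorem 3.1.** Work on the event of Lemma 3.2. By Lemma 3.4, both prices of a duel stored in layer $s$ have gap at most $20\gamma\lambda^m2^{-s}=\tilde{\mathcal O}(2^{-s})$. They therefore lie within $\tilde{\mathcal O}(2^{-s/2})$ of the best price.

Since $w_s\ge v_s/2$, Lemma 3.3 shows that layer $s$ uses
$$\tilde{\mathcal O}\big(h^{-\kappa}(2^{-s/2}/v_s)^{2m}\big)=\tilde{\mathcal O}(h^{-\kappa}2^{S-s})$$
cells. Each holds at most $\gamma^24^s$ duels. The regret of the duels in layer $s$ is thus
$$\tilde{\mathcal O}(h^{-\kappa}2^{S-s}\cdot4^s\cdot2^{-s})=\tilde{\mathcal O}(h^{-\kappa-2}).$$
There are at most $J$ layers. Every round without a duel has gap $\tilde{\mathcal O}(h^2)$, again by Lemma 3.4. The total is $\tilde{\mathcal O}(h^{-\kappa-2}+Th^2)=\tilde{\mathcal O}(R_*)$. The complementary event adds at most $T^{-2}$ to the expectation. ∎

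### A.2 Proof of the lower bound

**Proof of Theorem 3.2.** Constants $C$ below depend only on $d,m,\alpha,\nu$. Put
$$h=T^{-1/(4+\kappa)},\qquad b=h^{1/\alpha},\qquad w=h^{1/\nu},\qquad\delta=c_0h,$$
where $c_0>0$ is a sufficiently small constant of the same kind. Let $r'=0$ if $\alpha\le\nu$, and $r'=r$ otherwise. Split $x=(x',x'')$ into its first $r'$ and its last $d-r'$ coordinates.

*Contexts.* Let $u_1,\dots,u_N$ be the points of $[0,1]^d$ whose first $r'$ coordinates are multiples of $4w$ and whose other coordinates have the form $(i-\frac12)b$ with $1\le i\le\lfloor1/b\rfloor$. Then $N\ge4^{-d}h^{-\kappa}$.

Draw $x'$ uniformly from its grid and, independently, $x''$ uniformly from $[0,1]^{d-r'}$. The sets
$$X_j=\{x:\ x'=u_j',\ \|x''-u_j''\|\le b/4\}$$
are disjoint. They have a common probability $\mu\ge4^{-d}/N$.

*Instances.* Define $a_i(x)=\frac58+\frac{x_i}4$ for $i\le r'$, and $a_i(x)=\frac34$ for $r'<i\le m$. Fix a smooth function from $\mathbb R$ to $[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. For a vector argument, let $\chi$ be the product of this function over the coordinates. The functions
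$$F_j(x,p)=\delta\,\big(p_1-a_1(u_j)\big)\,\chi\Big(\frac{p-a(u_j)}w\Big)\,\chi\Big(\frac{x''-u_j''}b\Big)$$
have disjoint supports, on which $p_1\ge1/8$. For $\omega\in\{\pm1\}^N$, put $F_\omega=\sum_j\omega_jF_j$.

The products are bought independently. Product $i$ is bought with probability $a_i(x)-p_i/2$, to which $F_\omega/p_1$ is added when $i=1$. For small $c_0$, these probabilities lie in $[\frac1{16},\frac{15}{16}]$ and decrease in the product's own price. The revenue is the total payment divided by $m$, so
$$m f_\omega(x,p)=\tfrac12\|a(x)\|_2^2-\tfrac12\|p-a(x)\|_2^2+F_\omega(x,p).$$
We allow the seller to observe every purchase.

*The assumptions hold.* For $l\le\lceil\max\{\alpha,\nu\}\rceil$, the $l$th derivative of $\partial F_\omega/\partial p_i$ is bounded by $C\delta w^{-l}$ along a price axis and by $C\delta b^{-l}$ along a context axis. Interpolating between consecutive orders bounds the two Hölder norms by $C\delta w^{-\nu}=C\delta b^{-\alpha}=Cc_0$. The remaining part of $g_i$ is $(a_i(x)-p_i)/m$, whose norms are at most $1$. So Assumption 2.1 holds with $L=2$.

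If $\alpha=\nu=\beta-1$, each $F_j$ is $c_0b^\beta$ times a fixed smooth bump at scale $b$. This gives the claim about joint smoothness.

The price Hessian of $F_\omega$ has norm at most $C\delta/w\le Cc_0$. Hence $mf_\omega$ is $\frac12$-strongly concave in $p$, and
$$\Delta(x,p)\ge\|p-p^*(x)\|_2^2/(4m).\tag{4}$$
For $x\in X_j$, the gradient vanishes at $a(x)+\omega_j\delta e_1$, so this point is $p^*(x)$.

*Information is bounded by regret.* Let $x$ lie in the support of the context law, and suppose $F_j(x,p)\ne0$. Then $\|p-a(u_j)\|<w/2$, while $a(x)$ either equals $a(u_j)$ or is at distance at least $w$ from it. So $\|p-a(u_j)\|\le\|p-a(x)\|$, and
$$\sum_jF_j(x,p)^2=F_\omega(x,p)^2\le\delta^2\|p-a(x)\|^2.$$
Comparing $f_\omega$ at $p^*(x)$ and at $a(x)$ now gives $\|p^*(x)-a(x)\|_2\le2\delta$. With (4), we obtain $\|p-a(x)\|^2\le8m\Delta(x,p)+8\delta^2$.

Let $P_\omega$ be the law of the history, $R_\omega$ the expected regret, and $\omega^j$ the vector $\omega$ with sign $j$ flipped. The divergence between Bernoulli laws with means in $[\frac1{16},\frac{15}{16}]$ is at most a constant times the squared difference of the means. By the chain rule,
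$$\sum_j\mathrm{KL}(P_\omega\,\|\,P_{\omega^j})\le C\sum_t\mathbb E_\omega\sum_jF_j(x_t,p_t)^2\le C\delta^2(R_\omega+T\delta^2).$$

*Conclusion.* Let $\bar R$ be the average of $R_\omega$ over $\omega$. If $\bar R\ge T\delta^2$, we are done. Otherwise, the average of the divergences over $\omega$ and $j$ is at most $2CT\delta^4/N\le2C4^dc_0^4\le\frac12$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\omega,P_{\omega^j})$ is at most $\frac12$.

Call round $t$ a *$j$-error* if $x_t\in X_j$ and the sign of $p_{t,1}-a_1(x_t)$ differs from $\omega_j$, with zero counted as positive. By (4), each error costs at least $\delta^2/(4m)$. The context $x_t$ is independent of the past. Hence the probabilities of a $j$-error in round $t$ under $\omega$ and under $\omega^j$ sum to at least $\mu(1-\mathrm{TV}(P_\omega,P_{\omega^j}))$. Summing over $t$ and $j$ and averaging over $\omega$,
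$$\bar R\ge\frac{\delta^2}{4m}\cdot\frac{TN\mu}4\ge\frac{c_0^2}{16m\,4^d}\,R_*.\qquad∎$$

### A.3 Proofs for the adaptive policy

**Proof of Proposition 4.1.**

*Step 1: a coupling.* The contexts are fixed, and $\pi$ learns nothing in tails rounds. We may therefore generate the run in three steps.

1. Ignoring alarms, generate for all remaining rounds the prices $\bar p_t$, the coins, the revenues of heads rounds, and the types, lengths and offsets. This fixes the visits of every unit.
2. For every unit, selected or not, simulate an auditor on its visits after the first $M_S$, using fresh duel outcomes.
3. Draw the selections, independently of everything else.

The actual run executes the duels of the selected units and stops at their first alarm. Let $\tau$ be its last round, and put $\Delta_t=\Delta(x_t,\bar p_t)$. Different units are visited in disjoint sets of rounds.

*Step 2: useful rounds.* Put $\varepsilon_0=\lambda T^{-2/(4+\kappa)}$. To each $S\in[J]$ with $\varepsilon=2^{-S}\ge\varepsilon_0$ we attach a *correct type* $(S,\rho,b(h),w(h))$. Here $h=\sqrt{\varepsilon/\lambda}\ge T^{-1/(4+\kappa)}$, and $\rho$ is the smallest element of $\mathcal Q$ that is at least $\min\{1,\sqrt{20\gamma\varepsilon/c}\}$. Then $\sqrt\varepsilon\le\rho\le2\sqrt{20\gamma\varepsilon/c}$ and $\eta\le2C_0Lh$. By the definition of $\lambda$,
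$$2\rho\eta\le\varepsilon.\tag{5}$$

Say that round $t$ has *scale $S$* if $10\gamma\varepsilon<\Delta_t\le20\gamma\varepsilon$. In that case $\|\bar p_t-p^*(x_t)\|\le\rho$. Call the round *$S$-useful* if, in addition, it is a tails round of the correct type with $D(z_t)\ge5\gamma\varepsilon$.

We claim that, given the past and $\bar p_t$, a round of scale $S$ is $S$-useful with probability at least $\varpi$, where $1/\varpi=\tilde{\mathcal O}(1)$. Write $p^*=p^*(x_t)$ and $a=\sqrt{\varepsilon/(m^2L)}\le\rho$. Consider the event that, for every $i$, the number $\bar p_{t,i}+\zeta_i$ lies in $[p_i^*,p_i^*+a]$ if $p^*_i>0$, and in $[-a,0]$ if $p_i^*=0$. Given the correct type, this event has probability $(a/(4\rho))^m$.

On this event, $\|q_t-p^*\|\le a$, and $q_t$ agrees with $p^*$ in every coordinate where $p^*$ is on the boundary. In the other coordinates $g_i(x_t,p^*)=0$. Each $g_i$ is $L$-Lipschitz in each price coordinate, so $\Delta(x_t,q_t)\le m^2La^2=\varepsilon$. Hence $D(z_t)\ge5\gamma\varepsilon$. The claim holds with
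$$\varpi=\tfrac12(J+1)^{-4}\Big(\frac{c}{1280\,m^2L\gamma}\Big)^{m/2}.$$

In an $S$-useful round, both prices lie within $3\rho$ of $p^*(x_t)$. Also $\rho/w(h)\le2\rho/h=\tilde{\mathcal O}(1)$. By Lemma 3.3, the $S$-useful rounds fall into at most $N=\tilde{\mathcal O}(T^{\kappa/(4+\kappa)})$ cells.

Put $M_S'=8(J+1)M_S$. For a cell $V$ of the correct type and a dyadic interval $I$, say that the unit $(V,I)$ *becomes heavy* at the $M'_S$-th $S$-useful round $t\in I$ with $z_t\in V$. This notion does not depend on the lengths drawn.

*Step 3: a good event.* Let $\Gamma$ be the event that the following three statements hold.

- (a) The conclusion of Lemma 3.2(ii) holds for every simulated auditor.
- (b) For every simulated auditor and at all times, $\Sigma$ is within $H_S/10$ of the *true gain*, defined as the sum of $D(z)$ over its duels.
- (c) Whenever a unit $(V,I)$ becomes heavy, at least $2M_S$ of the $M_S'$ rounds concerned drew the length $|I|$.

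At most $T$ units are visited, so (a) fails with probability at most $T^{-2}$. Since $H_S/10\ge\gamma\sqrt{M_S}$, Lemma B.2 bounds the failure probability of (b) by $2Te^{-\gamma^2/2}$.

At most $T(J+1)$ units become heavy. For each of them, given everything in the first step except the lengths, the count in (c) is binomial with mean $8M_S$. By Lemma B.2, it is below $2M_S$ with probability at most $e^{-2M_S}$.

Altogether $\mathbb P(\Gamma^c)\le2T^{-2}$. The event $\Gamma$ is independent of the selections. Its complement contributes at most $1$ to each expectation below.

*Step 4: proof of (ii).* On $\Gamma$, an auditor that raises an alarm has true gain at least $H_S/2$. We have $D(z_t)\le\Delta_t$ and $\Delta_t\ge0$. So the visits of its unit satisfy $\sum\Delta_t\ge H_S/2$. The unit is selected with probability at most $H_S/B$. A union bound over such units gives
$$\mathbb P(\text{alarm})\le\frac2B\,\mathbb E\sum_{t\text{ tails}}\Delta_t+2T^{-2}.$$
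Each coin is tossed after $\bar p_t$ is formed, so the expected sums over tails rounds and over heads rounds are equal. Given the coins, the heads rounds are an ordinary run of $\pi$ on a fixed context sequence. The expectation is therefore at most $R$.

*Step 5: the cost of the duels.* In an auditor's duel, the posted price has expected gap $\Delta_t-D(z_t)/2$. The expected regret of the run is thus $\mathbb E\sum_{t\le\tau}\Delta_t$ minus half the expected true gain of the executed audit duels.

On $\Gamma$, the true gain of any auditor always exceeds $-2H_S$, by (b) and the stopping rule. Only units with more than $M_S$ visits hold duels, and the values $M_S$ of these units sum to at most $T$. Since $H_S^2\le7\gamma^4M_S$, the expected extra regret is at most
$$1+\mathbb E\sum_{\text{such units}}\frac{H_S}B\,H_S\le1+\frac{7\gamma^4T}B=\tilde{\mathcal O}(B).$$

*Step 6: a selected heavy unit raises an alarm.* Work on $\Gamma$, and consider an auditor of the correct type for $S$. All its triples have prices at most $2\rho$ apart. By (5) and Lemma 3.2, every estimate it uses in layer $s$ has error at most $2\gamma2^{-s}$. This has three consequences.

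- A duel stored in layer $s$ has $D(z)\ge-8\gamma2^{-s}$, because either $s=1$ or $z$ passed layer $s-1$. By Lemma 3.2(i), there are at most $2\gamma^24^S$ stored duels, and their losses total at most $16\gamma^32^S$.
- Every other duel has $D(z)\ge\gamma2^{-S}$.
- While the auditor is active, every triple shown to it with $D(z)\ge5\gamma2^{-S}$ leads to a duel.

The first two facts and (b) give $\Sigma\ge-18\gamma^32^S>-H_S$ at all times. After $M_S$ duels they would give
$$\Sigma\ge(62-16-2)\gamma^32^S>H_S.$$
So the auditor can stop only by raising an alarm, and it does so by its $M_S$-th duel.

When its unit becomes heavy, (c) shows that at least $M_S$ useful visits have occurred after the first $M_S$ visits. By the third fact, the auditor has raised its alarm by then.

*Step 7: proof of (i).* Fix $S$ as in Step 2. By Step 6, on $\Gamma$ no unit that becomes heavy strictly before $\tau$ is selected. Condition on everything except the selections, and list the heavy units in the order in which they become heavy. The number that precede the first selected one has mean at most $B/H_S$.

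Now fix a cell $V$. The intervals $I$ for which $(V,I)$ becomes heavy before $\tau$ form an ancestor-closed subset of the dyadic tree, and this subset contains no singleton. If it has $j$ elements, the maximal dyadic intervals outside it partition $[2^J]$ into $j+1$ pieces. Before $\tau$, each piece contains fewer than $M_S'$ useful rounds in $V$. Summing over the cells, and allowing for round $\tau$ and for $\Gamma^c$,
$$\mathbb E\,\#\{t\le\tau:\ t\text{ is }S\text{-useful}\}\le2+M_S'\,(N+B/H_S).$$

The event $\{t\le\tau\}$ is determined before round $t$. By Step 2, the rounds of scale $S$ therefore contribute at most
$$\frac{20\gamma2^{-S}}\varpi\Big(2+M_S'\big(N+B/H_S\big)\Big)=\tilde{\mathcal O}(2^SN+B)=\tilde{\mathcal O}(R_*+B)$$
to $\mathbb E\sum_{t\le\tau}\Delta_t$. The last equality uses $2^S\le1/\varepsilon_0\le T^{2/(4+\kappa)}$.

Every round with $\Delta_t>20\gamma\varepsilon_0$ has one of these at most $J$ scales. The other rounds contribute at most $20\gamma\varepsilon_0T=\tilde{\mathcal O}(R_*)$. Adding the cost from Step 5 proves (i). ∎

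**Proof of Theorem 4.1.** By Theorem 3.1, one of the tunings has expected regret at most $R$ on every context sequence of length at most $T$, where $R=\tilde{\mathcal O}(R_*)$ and $R_*\le R\le T$. Given the history at the start of a run, the remaining contexts form a fixed sequence. So Proposition 4.1 applies conditionally to each run.

A stage has at most $(J+1)^3$ runs. Given that stage $i$ is reached, its expected regret is thus $\tilde{\mathcal O}(B_i+R)$.

Let $i_0$ be the first stage with $B_{i_0}\ge16R$. Then $B_{i_0}\le32R$ and $i_0\le J+5$, so the stages up to $i_0$ cost $\tilde{\mathcal O}(R)$ in total.

A stage $i\ge i_0$ is completed only if the run with the correct tuning raises an alarm. This has conditional probability at most $\frac18+2T^{-2}\le\frac14$. Stage $i_0+j$ is therefore reached with probability at most $4^{-j}$, and it then costs $\tilde{\mathcal O}(2^jR)$ in expectation. Summing over $j$ gives $\mathbb E[Reg(T)]=\tilde{\mathcal O}(R_*)$. ∎

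## Appendix B: Related Material

**Lemma B.1** ([1], Theorem 1). *Let $\phi_t\in\mathbb R^n$ be predictable, and let $\xi_t$ be adapted, conditionally centered and conditionally $1$-sub-Gaussian. Put $\Lambda_t=\mu I+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top$ with $\mu>0$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{\tau\le t}\phi_\tau\xi_\tau\Big\|^2_{\Lambda_t^{-1}}\le2\ln(1/\delta)+\ln\det(\Lambda_t/\mu).$$

**Lemma B.2** (Azuma–Hoeffding and Chernoff inequalities). *Let $X_j$ be a martingale started at $0$, each of whose increments lies in a predictable interval of length $2$. Then $\mathbb P(\max_{j\le M}|X_j|\ge u)\le2e^{-u^2/(2M)}$. If $Y$ is binomial with mean $\mu$, then $\mathbb P(Y\le(1-u)\mu)\le e^{-u^2\mu/2}$ for $u\in[0,1]$.*
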